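# A SHORT PROOF OF THE COMPLEMENTARY DESIGN THEOREM FOR GENERAL MINIMUM ABERRATION

Claude

*Autonomous unpublished manuscript*

The main theorem of Cheng and Tang (2005) expresses the word length pattern for a broad class of aberration criteria in terms of a complementary pair of designs. Its proof rests on the identities of Suen, Chen and Wu (1997), which come from coding theory. This paper proves the theorem, with all its explicit coefficients, from first principles. We attach one product of linear factors to a design and another to its complement, and observe that their ratio is the same in every run but one. The theorem follows by taking a single weighted average over the runs. As an application, a different weight gives a simple rule for ranking designs.

**1. Introduction.** The problem considered here is how to assess a two-level fractional factorial design from the columns that it leaves out. Chen and Hedayat (1996) and Tang and Wu (1996) studied this problem for the usual minimum aberration criterion. Suen, Chen and Wu (1997) obtained explicit identities by means of the MacWilliams identities and Krawtchouk polynomials. Blocked designs were treated by Chen and Cheng (1999), and designs with several groups of factors by Zhu (2003) and Zhu and Wu (2007). Cheng and Tang (2005) introduced a class of criteria covering both blocked designs and designs with important 2-factor interactions. Their Theorem 2 is a complementary design identity for the whole class.

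A complete proof along their lines has two stages. One first establishes the identities of Suen, Chen and Wu (1997), and then applies them to the given design and to a family of enlarged designs. The purpose of this paper is to replace both stages by one short calculation, which uses only the binomial theorem and the balance of the rows and columns of a saturated design.

Section 2 describes the criteria and the coefficients. Section 3 proves the theorem, compares the proof with earlier ones and gives an application to design ranking and weak aberration.

We end this section with some notation. Let $n=2^k$ and $h=n/2$. The saturated design $H_k$ has a run for each $x\in GF(2)^k$ and a column for each nonzero $u\in GF(2)^k$, the corresponding entry being $(-1)^{u\cdot x}$. A design $D$ is a set of columns of $H_k$, also called letters, and columns are multiplied run by run. A defining word of $D$ is a subset of $D$ whose product is the all-ones column $I$. The number of defining words with $i$ letters is $A_i(D)$, so that $A_0(D)=1$ and $A_1(D)=A_2(D)=0$. Write $\langle f\rangle=n^{-1}\sum_x f(x)$ for the average over the runs. Since a nonzero linear form on $GF(2)^k$ takes each value $h$ times, we have the following two facts.

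(a) A product of columns has average 1 if it equals $I$, and average 0 otherwise.

(b) Run $0$ of $H_k$ has only plus signs. Every other run has $h-1$ plus signs and $h$ minus signs.

We work with formal power series in $t$, so that negative powers of $1\pm t$ are allowed, and $[t^j]f$ denotes the coefficient of $t^j$ in $f$. For any integer $r$, we put $\binom rs=r(r-1)\cdots(r-s+1)/s!$.

## 2. Aberration criteria and coefficients.

2.1. *A class of aberration criteria.* Let $H_k=(D_1,D_2,D_3)$ be any partition of the columns. The $m$ columns of $D_1$ carry the main effects of the major factors, and the $S$ columns of $D_2$ carry the other effects to be estimated. Put $\bar D=D_2\cup D_3$. Let $B_j(D_1,D_2)$ count the defining words made up of $j$ letters of $D_1$ and one letter of $D_2$. The criterion of Cheng and Tang [(2005), equation (10)] sequentially minimizes

$$
N_j(D_1,D_2)=(j+1)A_{j+1}(D_1)+(m-j+1)A_{j-1}(D_1)+B_j(D_1,D_2) \tag{1}
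$$

for $j=2,3,\ldots$. On the complementary side, let $E_i^{(p)}(D_2,D_3)$ count the length-$i$ defining words of $\bar D$ with exactly $p$ letters in $D_2$, and put

$$
E_i(D_2,D_3)=\sum_{p=1}^{i}pE_i^{(p)}(D_2,D_3).
$$

2.2. *The coefficients.* Let $P_j(x;m)=\sum_{s=0}^j(-1)^s\binom xs\binom{m-x}{j-s}$. The coefficients in the theorem are defined by $c_m(1,j)=c_m(2,j)=0$,

$$
c_m(i,j)=(-1)^{j-\lfloor (j-i)/2\rfloor}\binom{m-h}{\lfloor (j-i)/2\rfloor}\qquad\text{for }3\le i\le j,
$$

and

$$
c_m(0,j)=(-1)^{j-\lfloor j/2\rfloor}\binom{m-h}{\lfloor j/2\rfloor}+n^{-1}[P_j(0;m)-P_j(h;m)].
$$

They can be read off from the two series

$$
K_m=(1-t)(1-t^2)^{m-h},\qquad R_m=n^{-1}[(1+t)^m-(1-t)^h(1+t)^{m-h}].
$$

Indeed, the binomial theorem gives $[t^r]K_m=(-1)^{r-\lfloor r/2\rfloor}\binom{m-h}{\lfloor r/2\rfloor}$ and $[t^j](1-t)^x(1+t)^{m-x}=P_j(x;m)$. Thus

$$
c_m(0,j)=[t^j](K_m+R_m),\qquad c_m(i,j)=[t^j](-t)^iK_m\quad\text{for }3\le i\le j. \tag{2}
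$$

## 3. Theory of complementary designs.

3.1. *The complementary design theorem.* Consider the following two functions of the run:

$$
F=\prod_{c\in D_1}(1+tc),\qquad G=\prod_{c\in\bar D}(1-tc).
$$

LEMMA 1. *For any function $Z$ of the run, with power series as values, we have*

$$
\langle ZF\rangle=K_m\langle ZG\rangle+Z(0)R_m.
$$

PROOF. Take a run other than $0$, and suppose that $D_1$ has $a$ plus signs and $b=m-a$ minus signs in it. By (b),

$$
F=(1+t)^a(1-t)^b,\qquad G=(1+t)^{h-b}(1-t)^{h-1-a},
$$

so $F/G=(1+t)^{m-h}(1-t)^{m-h+1}=K_m$. In run $0$ we have $F=(1+t)^m$ and $G=(1-t)^{n-1-m}$, so $F-K_mG=nR_m$. The average of $Z(F-K_mG)$ is therefore $Z(0)R_m$. □

We can now prove Theorem 2 of Cheng and Tang (2005).

THEOREM 1. *For every partition $H_k=(D_1,D_2,D_3)$ and every $j\ge2$,*

$$
\begin{aligned}
N_j(D_1,D_2)={}&\sum_{i=0}^{j+1}[(j+1-S)c_m(i,j+1)+Sc_{m+1}(i,j+1)]A_i(D_2\cup D_3)\\
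&-\sum_{i=0}^{j+1}c_{m+1}(i,j+1)E_i(D_2,D_3)\\
&+(m-j+1)\sum_{i=0}^{j-1}c_m(i,j-1)A_i(D_2\cup D_3).
\end{aligned}
$$

PROOF. Write $\bar A_i=A_i(\bar D)$ and $E_i=E_i(D_2,D_3)$, and take

$$
Z=q+\sum_{d\in D_2}(1+td),\qquad\text{where } q=j+1-S+(m-j+1)t^2.
$$

By (a), expanding a product and averaging retains exactly the defining words. Thus $[t^i]\langle F\rangle=A_i(D_1)$ and $[t^j]\sum_{d\in D_2}\langle dF\rangle=B_j(D_1,D_2)$, and (1) says that $N_j=[t^{j+1}]\langle ZF\rangle$.

Multiplying $G$ by $1+td$ replaces its factor $1-td$ by $1-t^2$, so only the words of $\bar D$ that avoid $d$ survive averaging. A word with $p$ letters in $D_2$ avoids $S-p$ choices of $d$. Hence

$$
\langle ZG\rangle=\sum_i[q\bar A_i+(1-t^2)(S\bar A_i-E_i)](-t)^i.
$$

Since $(1-t^2)K_m=K_{m+1}$ and $Z(0)R_m=qR_m+SR_{m+1}$, Lemma 1 gives

$$
\langle ZF\rangle=q\Big\{R_m+\sum_i\bar A_i(-t)^iK_m\Big\}+\Big\{SR_{m+1}+\sum_i(S\bar A_i-E_i)(-t)^iK_{m+1}\Big\}. \tag{3}
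$$

Here $\bar A_0=1$, $E_0=0$ and the terms with $i=1,2$ vanish. By (2), the coefficients of $t^r$ in the two braces are therefore $\sum_{i=0}^r c_m(i,r)\bar A_i$ and $\sum_{i=0}^r c_{m+1}(i,r)(S\bar A_i-E_i)$. Taking the coefficient of $t^{j+1}$ in (3) yields the theorem. □

The closest earlier argument is that of Cheng and Tang (2005) combined with that of Suen, Chen and Wu (1997). The coding-theoretic route passes from the words of a design to its row weights, transfers these to the complement by (b), and passes back to words. The resulting sums of products of Krawtchouk polynomials must then be evaluated. The outcome is Lemma 2 of Cheng and Tang (2005), which they quote and apply to $S+1$ designs. In the proof above, the design and its complement are compared before averaging, where the row weight simply cancels from $F/G$. No transform has to be inverted and no Krawtchouk sum has to be evaluated. Their Lemma 2 is not assumed, and is in fact the case $Z=1$ of Lemma 1.

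Several ingredients are borrowed. Counting words by averaging a product such as $F$ is the device behind the standard proof of the MacWilliams identities [MacWilliams and Sloane (1977), Chapter 5]. It also underlies the word length enumerator of Tang and Xu (2021). The term $1+td$ in $Z$ corresponds to Cheng and Tang's step of adjoining $d$ to $D_1$. Xu and Cheng (2008) also compare complementary designs run by run, using powers of the row weights. Their argument needs the Pless power moment identities and leads to a triangular system involving Stirling numbers, rather than to the explicit coefficients $c_m(i,j)$.

Zhu (2003) obtained more general relations by solving a partial differential equation. Cheng and Tang (2005) point out that these imply Theorem 1 in principle, although the derivation is not evident. Zeng, Wan and Zhu (2011) related the coset patterns of a design and its complement. Lemma 1 gives a relation of that kind when $Z$ is a single column. The contribution here is the short derivation, and no priority is claimed for the identities themselves.

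3.2. *An application to design ranking and weak aberration.* This subsection is not needed for Theorem 1. Let $m_3=n-1-m-S$, and let $M_i$ be the number of $i$-subsets of $\bar D$ whose product lies in $D_3\cup\{I\}$.

PROPOSITION 1. *For given $n$, $m$ and $S$, sequentially minimizing $N_2,N_3,N_4,\ldots$ is equivalent to sequentially minimizing $-M_2,M_3,-M_4,\ldots$.*

PROOF. A $j$-subset of $D_1$ with product in $D_1$ arises either by deleting a letter from a word of length $j+1$ or by adding a letter to a word of length $j-1$. So (1) counts the $j$-subsets of $D_1$ with product in $D_1\cup D_2$. The remaining $j$-subsets have product in $D_3\cup\{I\}$. Applying (a) and Lemma 1 with $Z=1+\sum_{c\in D_3}c$, we obtain

$$
\binom mj-N_j=[t^j]\Big\{K_m\sum_iM_i(-t)^i+(m_3+1)R_m\Big\}.
$$

Now $M_0=1$, $M_1=m_3$ and $K_m$ has constant term 1. Hence $N_j+(-1)^jM_j$ is determined by $n,m,S$ and $M_2,\ldots,M_{j-1}$, and the result follows. □

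In particular, weak aberration, which minimizes $N_2$ alone, calls for maximizing $M_2$. For each $c\in D_3$, the pairs in $\bar D$ with product $c$ are disjoint subsets of $\bar D\setminus\{c\}$. Therefore

$$
M_2\le m_3(S+m_3-1)/2,
$$

with equality when $\bar D\cup\{I\}$ is closed under multiplication. This recovers Theorem 3 of Cheng and Tang (2005). We close by checking (3) on a design of this type, taken from their Example 2.

EXAMPLE 1. Let $n=16$, let $\bar D$ consist of the seven columns generated by three independent columns, and let $D_2$ be any four of them. Then $m=8$, $S=4$, $K_8=1-t$ and $R_8=t+7t^3+7t^5+t^7$. We have $(\bar A_3,\bar A_4,\bar A_7)=(7,7,1)$ and $(E_3,E_4,E_7)=(12,16,4)$. The two braces in (3) are

$$
1+14t^4+t^8\qquad\text{and}\qquad 4+16t^3+56t^4+\cdots.
$$

Taking $q=-1+7t^2$ for $j=2$ and $q=6t^2$ for $j=3$ gives $N_2=16$ and $N_3=56$. To verify this directly, note that $A_3(D_1)=0$, $A_4(D_1)=14$, and each column of $D_2$ is the product of four pairs and of no triple from $D_1$. Thus (1) gives $N_2=4\cdot4$ and $N_3=4\cdot14$.
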